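# Minimax Off-Policy Evaluation with Continuous Actions and Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for estimating the long-run value of a deterministic continuous-action policy from one logged trajectory of a partially observed Markov decision process. Such a policy has no importance ratio, and we show that products of kernel weights cannot achieve mean-squared error below $\exp(-C\sqrt{\log n})$. The minimax rate is nevertheless polynomial. Under uniform minorization with mixing time $t_0$, it is $n^{-2/\kappa_*+o(1)}$, where $\kappa_*=\inf\{\kappa>2:\kappa\ge2+t_0D(\kappa)\}$ and $D$ is a one-step divergence defined by complex interpolation. For transitions that are $\beta$-smooth in a $d$-dimensional action, we evaluate $D$ up to an additive constant and prove that $2+d/\beta<\kappa_*<\infty$. The same divergence determines the exponent for discounted values. For stochastic targets without smoothness, it reduces to a Rényi divergence.

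## 1 Introduction

Suppose that a dose or a price is set repeatedly in a system whose state is only partly observed. We want the long-run reward of a rule other than the one that produced the data. Past actions affect the current reward through the hidden state, so an estimator must correct for a whole window of actions.

For finitely many actions, the cost of this correction is known. If the mixing time is $t_0$ and the importance ratios are at most $e^\zeta$, Hu and Wager (2023) show that the minimax mean-squared error has order

$$n^{-2/(2+t_0\zeta)}.\tag{1.1}$$

A deterministic rule with continuous actions has $\zeta=\infty$, and (1.1) gives no rate. The natural repair is to smooth each of the last $k$ actions with bandwidth $h$. This gives bias of order $h^\beta+e^{-k/t_0}$ and variance of order $h^{-dk}/n$. Accuracy $\varepsilon$ then requires $\exp\{c\log^2(1/\varepsilon)\}$ observations. We ask whether polynomially many observations suffice, and with what exponent.

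Our estimator embeds the one-step weight in a family $w_z$ that is analytic on the strip $0\le\operatorname{Re}z\le1$. At an interior point $\theta$, the weight reproduces the target policy. On the right boundary it has a controlled second moment. On the left boundary it has a controlled effect on smooth transitions. Cauchy's formula gives the exact decomposition

$$\prod_{j=1}^kw_\theta(A_j)=I_1\Big[\prod_{j=1}^kw_z(A_j)\Big]-I_0\Big[\prod_{j=1}^kw_z(A_j)\Big],\tag{1.2}$$

where $I_0$ and $I_1$ are integrals along the two boundaries. We use the first term as the importance weight, and the second becomes the bias. Both boundary bounds multiply along the trajectory, so the design of the weight is a one-step problem. The dual of that problem produces the least favorable processes.

The result is a formula of the same shape as (1.1):

$$R_n=n^{-2/\kappa_*+o(1)},\qquad\kappa_*=\inf\{\kappa>2:\kappa\ge2+t_0D(\kappa)\}.\tag{1.3}$$

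Here $R_n$ is the minimax mean-squared error, and the divergence $D$ takes the place of $\zeta$. Equivalently, accuracy $\varepsilon$ costs $\varepsilon^{-\kappa_*+o(1)}$ observations.

### 1.1 Contributions

We prove four results.

(i) *The minimax exponent.* We establish (1.3) for a general class of restrictions on how transitions depend on the action. No observability condition or bound on the number of hidden states is imposed.

(ii) *Smooth transitions.* For deterministic targets and $\beta$-smooth transitions, we evaluate $D$ up to a constant depending only on $\beta$ and $d$. The rate is always polynomial, and always polynomially slower than the one-step rate $n^{-2\beta/(2\beta+d)}$. Both conclusions persist under the total-variation contraction condition of Hu and Wager.

(iii) *The limits of product weights.* No choice of window, kernels, or lag-dependent bandwidths gives partial-history importance weighting a polynomial rate.

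(iv) *Other criteria and targets.* We obtain the exact exponent for discounted values without a mixing assumption. We also obtain it for stochastic targets with unbounded importance ratios.

### 1.2 Related work

The closest result is that of Hu and Wager (2023). They introduce partial-history importance weighting and prove (1.1). Our lower bound follows theirs in using a hidden process that rewards a long run of suitable actions. Our construction also carries a complex mark whose phase produces cancellation between paths.

Kallus and Zhou (2018) introduce kernel weights for deterministic policies in the one-step problem. As in their work and that of Namkoong et al., we divide by the logging density at the realized action. That density then cancels from the bias and needs no smoothness. Kallus and Uehara (2020) treat a finite horizon $H$ and scalar actions. Their cumulative kernel weights have mean-squared error $n^{-4/(H+4)}$, and they recover $n^{-4/5}$ using marginal density ratios of a fully observed state. Those ratios are unavailable here. Other methods for partially observed processes require proxy or completeness conditions linking observations to the hidden state (Shi et al., 2022; Miao et al., 2022). To our knowledge, no polynomial rate was known for our problem.

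Several of the tools are classical. Matching a linear estimator to a two-point lower bound by duality goes back to Donoho and Liu (1991). Complex-analytic bounds on such extremal problems appear in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Truncating a tensor product by total resolution is due to Smolyak (1963). We use the interpolation method and duality theorem of Calderón (1964) to identify the exponent when the number of factors grows with $n$.

**Organization.** Section 2 defines the model and the estimator. Section 3 states the minimax results. Section 4 treats discounted values and stochastic targets, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setup and estimator

States, contexts, and actions take values in standard Borel spaces. The state $S_t$ is hidden. For $0\le t\le n$, we observe a context $X_t=x(S_t)$, a reward $Y_t=y(S_t)\in[-1,1]$, and an action $A_t$. Given $\mathcal G_t=\sigma(S_0,A_0,\dots,A_{t-1},S_t)$,

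$$A_t\sim\mu(\cdot\mid X_t),\qquad S_{t+1}\sim P(\cdot\mid S_t,A_t).$$

The behavior policy $\mu$ is known. The state space, the initial law, and $P,x,y$ are unknown. A random reward that depends on the last action is covered by making it a coordinate of the next state.

A deterministic target prescribes an action $a^\circ(X_t)\in\mathbb R^d$. We record every action as its offset from $a^\circ(X_t)$. This preserves the form of the model and turns the target into the point mass $\delta_0$. More generally, we allow the target to draw its actions independently from a fixed law $\pi$ on a measurable set $\mathcal U$ of actions.

Write $P_ag(s)=\int g(s')P(ds'\mid s,a)$. The target and behavior transition operators are

$$Tg(s)=\int P_ug(s)\,\pi(du),\qquad Bg(s)=\int P_ag(s)\,\mu(da\mid x(s)).$$

The estimand is the stationary reward $V=\lim_{k\to\infty}T^ky$. Under the mixing conditions below, this limit is a constant.

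### 2.1 Analytic weights

Fix a nonzero measure $\lambda$ on $\mathcal U$ with $\mu(\cdot\mid x)\ge\lambda$ for all $x$. Let $\rho(x,\cdot)=d\lambda/d\mu(\cdot\mid x)\le1$, set to zero outside $\mathcal U$. We write $\|\cdot\|_2$ for the norm of $L^2(\lambda)$ and of $L^2(\lambda^{\otimes k})$.

A *family* in a complex vector space is a finite sum $z\mapsto\sum_jc_j(z)v_j$ with fixed vectors $v_j$. Each coefficient $c_j$ must be bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic in its interior.

Fix $\theta\in(0,1)$. For a scalar family $G$, a number $\sigma>0$, and $c\in\{0,1\}$, put

$$I_c^\sigma[G]=\frac1{2\pi}\int_{\mathbb R}\frac{\sigma^{z-\theta}e^{(z-\theta)^2}}{z-\theta}\,G(z)\bigg|_{z=c+i\tau}d\tau.$$

Cauchy's formula gives

$$G(\theta)=I_1^\sigma[G]-I_0^\sigma[G].\tag{2.1}$$

Since $e/(2\sqrt\pi)<1$, the functional $I_c^\sigma$ integrates against a complex measure of total variation at most

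$$\sigma^{c-\theta}/|c-\theta|.\tag{2.2}$$

Given a family $w_z$ in $L^2(\lambda)$, define $\omega_t(z)=\rho(X_t,A_t)w_z(A_t)$. For a mixing time $t_0>0$, set

$$\gamma=e^{-1/t_0},\qquad K=\lceil t_0\log n\rceil,\qquad\sigma_k=\gamma^k\sqrt n.$$

The estimator is

$$\widehat V=\frac1{n-K+1}\sum_{t=0}^{n-K}\xi_t,\qquad
\xi_t=Y_t+\operatorname{Re}\sum_{k=1}^K(Y_{t+k}-Y_{t+k-1})\,I_1^{\sigma_k}[\omega_t\cdots\omega_{t+k-1}].\tag{2.3}$$

The $k$th summand estimates $(T^k-T^{k-1})y$. Mixing makes this increment small, so longer windows receive a smaller resolution budget $\sigma_k$.

### 2.2 Truncation by total resolution

The contour integral has a simple interpretation. Suppose that $w_z=\sum_je^{-r_j(z-\theta)}\psi_j$, where $\psi_j$ is a difference of kernels at successive bandwidths and $r_j$ is its cost. Apart from the factors $\rho$, the weight of a window $(u_1,\dots,u_k)$ is

$$\sum_{j_1,\dots,j_k}\Phi\!\left(\frac{\log\sigma_k-r_{j_1}-\dots-r_{j_k}}{\sqrt2}\right)\psi_{j_1}(u_1)\cdots\psi_{j_k}(u_k),$$

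where $\Phi$ is the standard normal distribution function. Any one action may be resolved finely, but terms that resolve many actions finely at once are suppressed.

## 3 Theory

### 3.1 Overlap, smoothness, and mixing

**Assumption 3.1 (Local overlap).** For every $x$, $\mu(\cdot\mid x)\ge\lambda$. If $\lambda(\mathcal U)<1$, the action space contains a point outside $\mathcal U$.

A *response class* $\mathcal M$ is a nonempty collection of Markov kernels $u\mapsto Q_u$ from $\mathcal U$ to standard Borel spaces. It must be closed under countable mixtures and under post-processing by Markov kernels, where neither operation depends on $u$. Its set of scalar responses is

$$\mathcal F=\Big\{u\mapsto\int g\,dQ_u:\ Q\in\mathcal M,\ g\text{ measurable and complex},\ |g|\le1\Big\}.$$

**Assumption 3.2 (Identification).** If $f\in\mathcal F$ vanishes $\lambda$-almost everywhere, then $\pi f:=\int f\,d\pi=0$.

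**Assumption 3.3 (Transitions).** For some unknown probability measure $\nu$ and Markov kernel $Q$,

$$P(\cdot\mid s,a)=(1-\gamma)\nu+\gamma Q(\cdot\mid s,a)\quad\text{for all }s,a.$$

For each $s$, the kernel $u\mapsto Q(\cdot\mid s,u)$ on $\mathcal U$ belongs to $\mathcal M$.

For fixed $(\lambda,\pi,\mathcal M,\gamma)$, define

$$R_n=\inf_{\widetilde V}\sup\mathbb E(\widetilde V-V)^2.$$

The supremum is over all processes and behavior policies satisfying these assumptions. The estimator may use $\mu,\lambda,\pi,\mathcal M$, and $\gamma$.

Our main example is the *smooth model*. Actions lie in $\mathbb R^d$, $\mathcal U$ is the closed unit ball, $\pi=\delta_0$, and $\lambda=e^{-\zeta}\operatorname{Unif}(\mathcal U)$ with $\zeta\ge0$. Fix $\beta,\ell>0$ and put $m=\lceil\beta\rceil$. Let

$$\Delta_v^mf(u)=\sum_{j=0}^m(-1)^{m-j}\binom mjf(u+jv).$$

The response class $\mathcal M(\beta,\ell)$ consists of the kernels with

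$$\|\Delta_v^mQ_u\|_1\le\ell|v|^\beta\quad\text{whenever }u,\,u+mv\in\mathcal U,\tag{3.1}$$

where $\|\cdot\|_1$ is the total variation norm of a signed measure. For $\beta=1$, this is Lipschitz continuity in the action. Under Assumption 3.3, $P$ has smoothness constant $L$ exactly when $Q$ has constant $\ell=L/\gamma$. Assumption 3.2 holds by (A.4) below. No smoothness in the state is required.

### 3.2 A one-step divergence

Let $\mathcal E$ be the linear span of $\mathcal F$, modulo $\lambda$-null functions, with norm $\|f\|_{\mathcal E}=\inf\{c>0:f\in c\mathcal F\}$. Define

$$N(\theta)=\sup\Big\{|\pi f_\theta|:\ f_z\text{ a family in }\mathcal E,\ \sup_\tau\|f_{i\tau}\|_{\mathcal E}\le1,\ \sup_\tau\|f_{1+i\tau}\|_2\le1\Big\},$$

and

$$D(\kappa)=\kappa\log N(2/\kappa),\qquad\kappa>2.\tag{3.2}$$

The constant family $f_z=1$ shows that $D\ge0$. The definition involves a single action and does not involve $n$. Throughout, $\theta=2/\kappa$.

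The next two lemmas turn $N(\theta)$ into an estimator and a lower bound. We identify $w\in L^2(\lambda)$ with the functional $f\mapsto\int wf\,d\lambda$ on $\mathcal E$.

**Lemma 3.4 (Dual weights).** *If $N(\theta)<\infty$, then for every $\varepsilon>0$ there is a family $w_z$ in $L^2(\lambda)$ such that, for all real $\tau$,*

$$\|w_{i\tau}\|_{\mathcal E^*}\le N(\theta)+\varepsilon,\qquad\|w_{1+i\tau}\|_2\le N(\theta)+\varepsilon,\qquad\|w_\theta-\pi\|_{\mathcal E^*}\le\varepsilon.$$

Let $\mathcal F_k$ be the convex hull of the products $f_1(u_1)\cdots f_k(u_k)$ with all $f_j\in\mathcal F$.

**Lemma 3.5 (Hard responses).** *If $1\le M<N(\theta)$, there are $k\ge1$, $F\in\mathcal F_k$, and $b>0$ such that*

$$\|F\|_2\le b,\qquad|\pi^{\otimes k}F|\ge M^kb^\theta.$$

### 3.3 Minimax bounds

**Theorem 3.6 (Minimax exponent).** *Suppose Assumptions 3.1–3.3 hold, and fix $\kappa>2$. The following bounds hold for all sufficiently large $n$, with positive constants independent of $n$.*

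*(a) If $\kappa\ge2+t_0D(\kappa)$, use (2.3) with the weights of Lemma 3.4 for $\varepsilon=1/n$. Its worst-case mean-squared error is at most $Cn^{-2/\kappa}\log^3n$.*

*(b) If $\kappa<2+t_0D(\kappa)$, then $R_n\ge cn^{-2/\kappa}$.*

*Consequently, with $\kappa_*$ as in (1.3) and $\inf\varnothing=\infty$,*

$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=-\frac2{\kappa_*}.$$

### 3.4 Smooth transitions

Put $\alpha=d/\beta$ and $\kappa_0=2+\alpha$. The classical rate for estimating a $\beta$-smooth regression at a point is $n^{-2/\kappa_0}$ (Stone, 1980). For $\kappa>\kappa_0$, define

$$\overline D(\kappa)=\zeta+\log\bigg\{1+\ell^{\alpha}\Big(1+\frac1{\kappa-\kappa_0}\Big)^{1+\alpha}\bigg\}.\tag{3.3}$$

**Theorem 3.7 (Evaluation of the divergence).** *In the smooth model, $D(\kappa)=\infty$ for $2<\kappa\le\kappa_0$. There is a constant $C_0$, depending only on $\beta$ and $d$, such that*

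$$|D(\kappa)-\overline D(\kappa)|\le C_0\quad\text{for all }\kappa>\kappa_0,\ \ell>0,\ \zeta\ge0.$$

The function $\overline D$ is continuous and decreasing, and it diverges at $\kappa_0$. Hence each of the equations

$$\kappa_\pm=2+t_0\{\overline D(\kappa_\pm)\pm C_0\}$$

has a unique root in $(\kappa_0,\infty)$.

**Corollary 3.8 (The polynomial cost of hidden states).** *In the smooth model,*

$$2+d/\beta<\kappa_-\le\kappa_*\le\kappa_+<\infty.$$

*If $L=\gamma\ell\ge\gamma$, the excess $\eta_*=\kappa_*-\kappa_0$ satisfies*

$$\eta_*=t_0\big\{\zeta+\alpha\log L+(1+\alpha)\log(1+1/\eta_*)+O(1)\big\},\tag{3.4}$$

*where the $O(1)$ term is bounded in terms of $\beta$ and $d$ alone.*

For $L\ge1$ and $t_0\ge1$, equation (3.4) gives $\eta_*=t_0\{\zeta+\alpha\log L+O(1)\}$. The effective overlap is then the probability of logging an action within distance $L^{-1/\beta}$ of the target. For fixed $L$ and $\zeta$, as $t_0\downarrow0$, it gives

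$$\eta_*\sim(1+d/\beta)\,t_0\log(1/t_0).$$

The corresponding excess in (1.1) is linear in $t_0$. The extra logarithm arises because a continuous action can affect the transition at many resolutions.

The explicit bounds hold under weaker mixing. For a bounded complex function $g$, write $\operatorname{osc}g=\sup_{s,s'}|g(s)-g(s')|$. Contraction in total variation under both policies is equivalent to

$$\operatorname{osc}(Tg)\le\gamma\operatorname{osc}g,\qquad\operatorname{osc}(Bg)\le\gamma\operatorname{osc}g.\tag{3.5}$$

Assumption 3.3 implies (3.5).

**Theorem 3.9 (Contraction in place of minorization).** *In the smooth model, replace Assumption 3.3 by (3.5) and the requirement that $u\mapsto P(\cdot\mid s,u)$ belong to $\mathcal M(\beta,L)$ for every $s$. Define $\kappa_\pm$ using $\ell=L/\gamma$. The minimax risk $R_n'$ over this larger class satisfies*

$$n^{-2/\kappa_--o(1)}\le R_n'\le Cn^{-2/\kappa_+}\log^3n.$$

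*The upper bound is attained by (2.3) with the explicit weights of Appendix A.4.*

### 3.5 Why product weights are insufficient

Consider estimators of the form

$$\widetilde V=\frac1{n-k+1}\sum_{t=k}^nY_t\prod_{j=1}^kq_j(X_{t-j},A_{t-j}).\tag{3.6}$$

The window $1\le k\le n$ and the real functions $q_j$ may depend on $n$, $\mu$, and the model parameters. This includes partial-history importance weighting with kernels of any order and a separate bandwidth at each lag.

**Proposition 3.10 (Subpolynomial rate of product weights).** *In the smooth model, every estimator (3.6) has worst-case mean-squared error at least $\exp(-C\sqrt{\log n})$ for $n\ge2$. The constant depends only on the model parameters.*

## 4 Discounted values and stochastic targets

### 4.1 Discounting without mixing

Suppose that we observe $n$ independent infinite trajectories with a common initial law. Now let $\gamma=e^{-1/t_0}$ be a discount factor, and take the estimand

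$$V_\gamma=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E\,T^ky(S_0).$$

**Theorem 4.1 (Discounted exponent).** *Suppose Assumptions 3.1 and 3.2 hold, and $u\mapsto P(\cdot\mid s,u)$ belongs to $\mathcal M$ for every $s$. The minimax mean-squared error for $V_\gamma$ is $n^{-2/\kappa_\gamma+o(1)}$, where*

$$\kappa_\gamma=\inf\{\kappa>2:\kappa\ge t_0D(\kappa)\}.$$

*The upper bound uses only the first $O(\log n)$ steps of each trajectory.*

By Theorem 3.7, the smooth model again has $2+d/\beta<\kappa_\gamma<\infty$.

### 4.2 Stochastic targets and Rényi divergence

**Corollary 4.2 (Unrestricted responses).** *If $\mathcal M$ contains every kernel and $\pi\ll\lambda$, then*

$$D(\kappa)=\frac1{q-1}\log\int\Big(\frac{d\pi}{d\lambda}\Big)^qd\lambda,\qquad q=\frac\kappa{\kappa-1}.$$

A discrete target action logged with probability at least $e^{-\zeta}$ corresponds to $\mathcal U=\{0\}$ and $\lambda=e^{-\zeta}\delta_0$. Then $D\equiv\zeta$, and Theorem 3.6 recovers the exponent in (1.1).

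For a Gaussian shift, take $\lambda=N(0,I)$ and $\pi=N(v,I)$ with $v\ne0$. The importance ratio is unbounded, yet $\kappa_*$ is finite. It is the root above $2$ of

$$(\kappa-2)(\kappa-1)=t_0|v|^2\kappa/2.$$

## 5 Conclusion

Deterministic continuous-action policies can be evaluated at a polynomial rate under partial observability. The estimator must share one resolution budget across the actions in a window. The best way to do so solves a one-step interpolation problem, whose value determines the minimax exponent.

The results have three limits. The behavior policy is assumed known. The subpolynomial factor in (1.3) is not determined. Finally, the exact exponent is proved under minorization and is variational in the smooth model. Our explicit formula, and our result under contraction alone, determine it up to a bounded shift in $\zeta$.

## A Proofs and supporting calculations

### A.1 Interpolation and tensor products

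We first record some properties of $\mathcal E$. By post-processing, $\mathcal F$ is the set of barycenters of those kernels in $\mathcal M$ that take values in the closed unit disc. It therefore contains $1$ and is closed under conjugation, multiplication by scalars of modulus at most one, and countable convex combinations.

It follows that absolutely convergent series converge in $\mathcal E$, so $\mathcal E$ is a Banach space. Moreover, $\|f\|_2\le\|f\|_{\mathcal E}$. By Assumption 3.2, $\pi$ is a well-defined functional of norm one on $\mathcal E$. Let $\mathcal H$ be the closure of $\mathcal E$ in $L^2(\lambda)$.

We use two published facts about the complex interpolation space $[Z_0,Z_1]_\theta$ of a compatible pair of complex Banach spaces.

**(F1)** The space $[Z_0,Z_1]_\theta$ embeds contractively in $Z_0+Z_1$ and contains $Z_0\cap Z_1$ as a dense subspace. For $v\in Z_0\cap Z_1$, its norm is

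$$\inf\ \max_{c\in\{0,1\}}\sup_\tau\|v_{c+i\tau}\|_{Z_c},$$

where the infimum is over families in $Z_0\cap Z_1$ with $v_\theta=v$. See Bergh and Löfström (1976, Theorems 4.1.2 and 4.2.2) and Stafney (1969, Lemma 2.5). Decay of the family at infinity is immaterial, since one may multiply it by $e^{\epsilon(z-\theta)^2}$ and let $\epsilon\downarrow0$.

**(F2)** If $Z_0\cap Z_1$ is dense in both spaces and one of them is reflexive, then $[Z_0,Z_1]_\theta^*=[Z_0^*,Z_1^*]_\theta$ with equal norms. See Calderón (1964) and Bergh and Löfström (1976, Corollary 4.5.2).

*Proof of Lemma 3.4.* By (F1), $\pi$ extends to a functional of norm $N(\theta)$ on $[\mathcal E,\mathcal H]_\theta$. By (F2), it is an element of $[\mathcal E^*,\mathcal H^*]_\theta$ with the same norm. The intersection of this dual pair is $\mathcal H^*$, and its sum is $\mathcal E^*$ with the same norm.

By density, choose $w\in\mathcal H^*$ within $\varepsilon/2$ of $\pi$ in the interpolation norm. Then $\|w-\pi\|_{\mathcal E^*}\le\varepsilon/2$. By (F1), there is a family in $\mathcal H^*$ with $w_\theta=w$ and both boundary norms at most $N(\theta)+\varepsilon$. Finally, the pairing $\int wf\,d\lambda$ identifies $\mathcal H^*$ linearly and isometrically with $\mathcal H\subseteq L^2(\lambda)$. □

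*Proof of Lemma 3.5.* Choose a family $f_z$ admissible in the definition of $N(\theta)$ with $|\pi f_\theta|>M$. Its coefficients are bounded, so $\Gamma=\sup_z|\pi f_z|$ is finite, and $\Gamma>1$. For $k\ge1$ and $s\in\mathbb R$, define

$$F_s=\frac1{2\pi}\int_{\mathbb R}e^{sz+(z-\theta)^2}f_z^{\otimes k}\Big|_{z=c+i\tau}\,d\tau.$$

The integrand lies in a finite-dimensional subspace of $\mathcal E^{\otimes k}$. By Cauchy's theorem, the integral is the same for every $c\in[0,1]$.

Take $c=0$. The gauge of $\mathcal F_k$ is at most one at each $f_{i\tau}^{\otimes k}$. It is therefore at most $e/(2\sqrt\pi)<1$ at $F_s$, so $F_s\in\mathcal F_k$. Taking $c=1$ gives $\|F_s\|_2\le e^s$.

Set $a(s)=e^{-s\theta}\pi^{\otimes k}F_s$. The choices $c=0$ and $c=1$ give

$$|a(s)|\le\min\{e^{-s\theta},\ \Gamma^ke^{s(1-\theta)}\},\tag{A.1}$$

so $a$ is integrable. The choice $c=\theta$ gives

$$a(s)=\frac1{2\pi}\int e^{is\tau}e^{-\tau^2}(\pi f_{\theta+i\tau})^k\,d\tau.$$

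By Fourier inversion, $\int a(s)\,ds=(\pi f_\theta)^k$. Apply (A.1) outside the interval $[-k\log\Gamma/(1-\theta),\,0]$. This yields

$$|\pi f_\theta|^k\le\frac{k\log\Gamma}{1-\theta}\sup_s|a(s)|+\frac1\theta+\frac1{1-\theta}.$$

Since $|\pi f_\theta|>M\ge1$, for large $k$ there is an $s$ with $|a(s)|\ge M^k$. Take $F=F_s$ and $b=e^s$. □

### A.2 The upper bound

For a family $w_z$, write

$$\bar w_z=\int w_z\,d\lambda,\qquad T_zg=\int w_z(u)P_ug\,\lambda(du),\qquad G_k(z)=(T_z-\bar w_z)T_z^{k-1}y.$$

Operator norms refer to the supremum norm on functions of the state. Note that $T_z1=\bar w_z$, so $T_z-\bar w_z$ annihilates constants.

**Lemma A.1 (Risk of the estimator).** *Suppose Assumption 3.1 and (3.5) hold, and $n\ge2K$. Let $\gamma^{1-\theta}M\le1+1/K$. Suppose that, for all real $\tau$ and all $k\ge1$,*

$$\|w_{1+i\tau}\|_2\le M,\qquad\|G_k(i\tau)\|_\infty\le2\gamma^{k-1}M^k,\qquad\|T_\theta-T\|\le1/n.\tag{A.2}$$

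*Then $\mathbb E(\widehat V-V)^2\le Cn^{-\theta}\log^3n$, where $C$ depends only on $\theta$ and $\gamma$.*

*Proof.* Because $\rho\,d\mu=d\lambda$ and $\rho\le1$,

$$\mathbb E\{\omega_t(z)g(S_{t+1})\mid\mathcal G_t\}=T_zg(S_t),\qquad\mathbb E\{|\omega_t(z)|^2\mid\mathcal G_t\}\le\|w_z\|_2^2.\tag{A.3}$$

Iterating the first identity gives

$$\mathbb E\{(Y_{t+k}-Y_{t+k-1})\,\omega_t(z)\cdots\omega_{t+k-1}(z)\mid\mathcal G_t\}=G_k(z)(S_t).$$

At each state, $G_k(z)$ is a polynomial in the coefficients of $w_z$, so it is a scalar family. By Fubini's theorem and (2.1), $\mathbb E(\xi_t\mid\mathcal G_t)=\bar\xi(S_t)$, where

$$\bar\xi=y+\operatorname{Re}\sum_{k=1}^K\big\{G_k(\theta)-I_0^{\sigma_k}[G_k]\big\}.$$

We first bound the bias. The last condition in (A.2) implies $|\bar w_\theta-1|\le1/n$. Hence

$$\|G_k(\theta)-(T^k-T^{k-1})y\|_\infty\le2\{(1+1/n)^k-1\}\le4k/n.$$

The increments $(T^k-T^{k-1})y$ sum to $T^Ky-y$, and $\|T^Ky-V\|_\infty\le2\gamma^K\le2/n$. By (2.2) and (A.2), for $k\le K$,

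$$\|I_0^{\sigma_k}[G_k]\|_\infty\le\frac2{\theta\gamma}\,n^{-\theta/2}(\gamma^{1-\theta}M)^k\le Cn^{-\theta/2}.$$

Thus $\|\bar\xi-V\|_\infty\le CKn^{-\theta/2}$.

For the variance, iterate the second relation in (A.3) and apply Minkowski's inequality with (2.2):

$$\mathbb E(\xi_t^2\mid\mathcal G_t)^{1/2}\le1+\frac2{1-\theta}\sum_{k=1}^K\sigma_k^{1-\theta}M^k\le CKn^{(1-\theta)/2}=:v.$$

Every covariance is therefore at most $v^2$ in absolute value. The variable $\xi_t$ is $\mathcal G_{t+K}$-measurable. For $j\ge K$,

$$\mathbb E(\xi_{t+j}\mid\mathcal G_{t+K})=B^{j-K}\bar\xi(S_{t+K}),$$

and $\operatorname{osc}(B^{j-K}\bar\xi)\le2v\gamma^{j-K}$. Hence $|\operatorname{Cov}(\xi_t,\xi_{t+j})|\le2v^2\gamma^{j-K}$. Summing the covariances gives $\operatorname{Var}\widehat V\le CKv^2/n\le CK^3n^{-\theta}$. □

*Proof of Theorem 3.6(a).* The hypothesis is equivalent to $\gamma^{1-\theta}N(\theta)\le1$. Take $M=N(\theta)+1/n$. We verify (A.2).

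The first condition is part of Lemma 3.4. If $|g|\le1$, then for each $s$ both $u\mapsto Q_ug(s)$ and $u\mapsto P_ug(s)$ belong to $\mathcal F$. This gives the third condition. It also shows that $\|T_{i\tau}\|$, $|\bar w_{i\tau}|$, and $\|\widetilde T_{i\tau}\|$ are at most $M$, where

$$\widetilde T_zg=\int w_z(u)Q_ug\,\lambda(du).$$

By Assumption 3.3, $T_zg-\gamma\widetilde T_zg$ is constant. Both operators map constants to constants, so $T_z^{k-1}y-\gamma^{k-1}\widetilde T_z^{k-1}y$ is constant as well. Since $T_z-\bar w_z$ annihilates constants,

$$\|G_k(i\tau)\|_\infty\le2M(\gamma M)^{k-1}.$$

Lemma A.1 now applies. □

### A.3 The lower bound

**Lemma A.2 (A hidden ladder).** *If $F\in\mathcal F_k$ and $n\gamma^{2k}\|F\|_2^2\le1$, then*

$$R_n\ge c(1-\gamma)^2\gamma^{2k}|\pi^{\otimes k}F|^2$$

*for an absolute constant $c>0$.*

*Proof.* Multiply $F$ by a unit complex number so that $\pi^{\otimes k}F\ge0$. Write it as a finite convex combination

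$$F=\sum_rp_r\,f_{r,1}\otimes\dots\otimes f_{r,k},$$

and extend it by zero outside $\mathcal U^k$. Each $f_{r,j}$ is the barycenter of a kernel $Q^{r,j}\in\mathcal M$ into the unit disc.

Take the context to be constant. Let the behavior policy equal $\lambda$ on $\mathcal U$, with any remaining mass outside $\mathcal U$. The logged actions are then independent and identically distributed.

The state consists of a token and a reward in $\{-1,1\}$. The token is either inactive or a triple $(r,j,g)$, with level $0\le j\le k$ and mark $|g|\le1$. It starts inactive and moves as follows.

- Under $\nu$, it resets to $(r,0,1)$, with $r$ drawn from $(p_r)$.
- Under $Q$, if $j<k$ and the action $u$ lies in $\mathcal U$, it moves from $(r,j,g)$ to $(r,j+1,gg')$, where $g'\sim Q_u^{r,j+1}$.
- In every other case under $Q$, it becomes or remains inactive.

Given the token path, the rewards are independent. Under the null they all have mean zero. Under the alternative, the mean is $\frac12\operatorname{Re}g$ at level $k$ and zero otherwise.

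On $\mathcal U$, each kernel $Q(\cdot\mid s,\cdot)$ is constant or is a post-processing of some $Q^{r,j}$. Both processes therefore satisfy Assumption 3.3. Their values are

$$V_0=0,\qquad V_1=\tfrac12(1-\gamma)\gamma^k\pi^{\otimes k}F.$$

To bound their divergence, work under the alternative and condition on all actions. Let $m_t=\mathbb E(Y_t\mid Y_0,\dots,Y_{t-1})$. For $t\le k$, we have $m_t=0$.

For $t>k$, condition also on $Y_0,\dots,Y_{t-k}$. Let $J$ be the event that the next $k-1$ rewards equal a given sign pattern. The token can be at level $k$ at time $t$ only if its last reset occurred at time $t-k$. In that case those $k-1$ rewards are uniform and independent of the mark. Therefore

$$\mathbb E(Y_t\mathbf 1_J)=p\,2^{-k}\gamma^k\operatorname{Re}F(A_{t-k},\dots,A_{t-1}),$$

where $p\le1$ is the conditional probability of a reset at time $t-k$.

Visits to level $k$ are more than $k$ steps apart. Given the token path, at most one of the $k-1$ rewards is thus biased, and it takes each sign with probability at least $1/4$. Hence $\mathbb P(J)\ge2^{-k}$, and

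$$|m_t|\le\gamma^k|F(A_{t-k},\dots,A_{t-1})|.$$

A random sign with mean $m$ has Kullback–Leibler divergence at most $m^2$ from a uniform sign. By the chain rule, the divergence between the two laws of the data is at most $n\gamma^{2k}\|F\|_2^2\le1$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) gives $R_n\ge c(V_1-V_0)^2$. □

*Proof of Theorem 3.6(b) and the limit.* The hypothesis says that $M=\gamma^{\theta-1}<N(\theta)$. Take $k,F,b$ from Lemma 3.5 and put $b_1=\gamma^kb$. Then

$$\gamma^k\|F\|_2\le b_1,\qquad b_1^\theta\le\gamma^k|\pi^{\otimes k}F|<1.$$

Let $j$ be the least positive integer with $b_1^j\le n^{-1/2}$. Apply Lemma A.2 to $F^{\otimes j}\in\mathcal F_{kj}$. This gives

$$R_n\ge c(1-\gamma)^2b_1^{2\theta j}\ge c(1-\gamma)^2b_1^{2\theta}\,n^{-\theta},$$

which proves (b).

Part (b) applies to every $\kappa\in(2,\kappa_*)$. If $\kappa_*<\infty$, part (a) applies to values arbitrarily close to $\kappa_*$. Two endpoint cases remain. If $\kappa_*=\infty$, use $R_n\le1$. If $\kappa_*=2$, use $R_n\ge c/n$, which follows by comparing independent sign rewards with means $0$ and $n^{-1/2}$. □

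### A.4 The smooth model

In the proof of Theorem 3.7, constants depend only on $\beta$ and $d$. For a bounded measurable $f$ on $\mathcal U$, let $[f]$ be the least constant such that $|\Delta_v^mf(u)|\le[f]|v|^\beta$. Every $f\in\mathcal F$ has $|f|\le1$ and $[f]\le\ell$.

Set $\eta=\kappa-\kappa_0$ and

$$h_0=\min(1,\ell^{-1/\beta}),\qquad h_j=2^{-j}h_0,\qquad r=\ell h_0^\beta=\min(1,\ell).$$

Then $h_0^{-d}=\max(1,\ell^\alpha)$ and $h_0^{-d}r^\alpha=\ell^\alpha$. Define

$$a_0=1,\qquad a_j=r2^{-j\beta}\ \ (j\ge1),\qquad b_j=2^{jd/2},\qquad v_j=a_j^{1-\theta}b_j^\theta.$$

Thus $v_0=1$ and $v_j=r^{1-\theta}2^{-j\beta\eta/\kappa}$ for $j\ge1$.

*Proof of Theorem 3.7: upper bound.* Let $W$ be uniform on $\mathcal U$. For $0<h\le1$, define the kernel $\varphi_h$ by

$$\int\varphi_hf\,d\lambda=\mathbb E\sum_{j=1}^m(-1)^{j-1}\binom mjf(jhW/m).$$

The difference between this expression and $f(0)$ is $\pm\mathbb E\Delta^m_{hW/m}f(0)$. Hence

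$$\int\varphi_h\,d\lambda=1,\qquad\Big|\int\varphi_hf\,d\lambda-f(0)\Big|\le[f]h^\beta,\qquad|\varphi_h(u)|\le Ce^\zeta h^{-d}\mathbf 1\{|u|\le h\}.\tag{A.4}$$

Put $\psi_0=\varphi_{h_0}$ and $\psi_j=\varphi_{h_j}-\varphi_{h_{j-1}}$ for $j\ge1$. On their span, define

$$\|w\|_*=\Big|\int w\,d\lambda\Big|+2\ell\,\Lambda(w),\qquad\Lambda(w)=\sup_{[f]\le1}\Big|\int w\{f-f(0)\}\,d\lambda\Big|.$$

Then $\|w\|_{\mathcal E^*}\le\|w\|_*$. By (A.4), $\|\psi_j\|_*\le Ca_j$ and

$$\int|\psi_i\psi_j|\,d\lambda\le Ce^\zeta h_0^{-d}\,b_ib_j\,2^{-|i-j|d/2}.$$

Summing the geometric off-diagonal terms gives

$$\Big\|\sum_jc_j\psi_j\Big\|_*\le C\sum_j|c_j|a_j,\qquad\Big\|\sum_jc_j\psi_j\Big\|_2^2\le Ce^\zeta h_0^{-d}\sum_j|c_j|^2b_j^2.\tag{A.5}$$

We construct families $w_z=\sum_{j=0}^Jc_j(z)\psi_j$ with every $c_j(\theta)=1$, so that $w_\theta=\varphi_{h_J}$. Suppose that $\|w_{i\tau}\|_*\le M_0$ and $\|w_{1+i\tau}\|_2\le M_1$. Multiplication by $(M_0/M_1)^{z-\theta}$ preserves $w_\theta$ and replaces both bounds by a number $M$ with

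$$M^\kappa=M_0^{\kappa-2}M_1^2.$$

We claim that, for every sufficiently large $J$, one can arrange

$$M^\kappa\le\exp\{\overline D(\kappa)+C_0\}.\tag{A.6}$$

First suppose that $\kappa_0<\kappa\le8(1+\alpha)$. Let $q=\kappa/(\kappa-1)$ and choose

$$c_j(z)=(v_j^q/a_j)^{1-z}(v_j^{q/2}/b_j)^z.$$

Since $q(1-\theta/2)=1$, we have $c_j(\theta)=1$. Put $\Sigma=\sum_{j\ge0}v_j^q$. By (A.5), we may take $M_0=C\Sigma$ and $M_1^2=Ce^\zeta h_0^{-d}\Sigma$. The geometric series gives

$$\Sigma\le1+Cr^{(\kappa-2)/(\kappa-1)}/\eta.$$

Now $\kappa$ is bounded, $r\le1$, and $\eta^{-\eta}\le2$. Therefore

$$M^\kappa\le Ce^\zeta h_0^{-d}\Sigma^{\kappa-1}\le Ce^\zeta h_0^{-d}(1+r^\alpha\eta^{-1-\alpha}).$$

This proves (A.6) in the first range.

Next suppose that $\kappa>8(1+\alpha)$, so that $\theta<1/4$ and $2d\theta<\beta/2$. Choose

$$c_j(z)=1-\{1-2^{-jd(z-\theta)}\}^2.$$

On the right boundary, $|c_j(z)|\le3\cdot2^{-3jd/4}$. Hence (A.5) gives $\|w_z\|_2^2\le Ce^\zeta h_0^{-d}$ there.

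On the left boundary, $|c_j(z)-1|\le Cj^22^{j\beta/2}|z-\theta|^2$. Thus, for $z=i\tau$ and $J$ so large that $2^{-J\beta}\le\theta^2$,

$$\|w_z\|_*\le\|\varphi_{h_J}\|_*+C|z-\theta|^2\le1+2\theta^2+C|z-\theta|^2\le e^{C_1(\theta^2+\tau^2)}.$$

Multiply the family by $e^{C_1(z-\theta)^2}$. The new boundary bounds are $M_0=e^{2C_1\theta^2}$ and $M_1^2=Ce^\zeta h_0^{-d}$. Since $\theta^2\kappa\le1$, we obtain $M^\kappa\le Ce^\zeta h_0^{-d}$. This proves (A.6) in the second range.

Finally, let $f_z$ be admissible in the definition of $N(\theta)$. The scalar family $\int w_zf_z\,d\lambda$ has modulus at most $M$ on both boundaries. By the three-lines theorem, $|\int\varphi_{h_J}f_\theta\,d\lambda|\le M$. Letting $J\to\infty$ and using (A.4) and (A.6) gives $D(\kappa)\le\overline D(\kappa)+C_0$. □

*Proof of Theorem 3.7: lower bound.* Suppose a family in $\mathcal E$ has boundary norms at most $M_0$ and $M_1$. Multiplying it by $M_0^{z-1}M_1^{-z}$ makes it admissible, so

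$$e^{D(\kappa)}\ge|f_\theta(0)|^\kappa M_0^{2-\kappa}M_1^{-2}.\tag{A.7}$$

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$. There is a constant $C_\chi$ with $[\chi(\cdot/h)]\le C_\chi h^{-\beta}$ for all $h>0$.

For $h=(2C_\chi/\ell)^{1/\beta}$, the Bernoulli kernel with success probability $\chi(u/h)$ satisfies (3.1). Apply (A.7) to the constant family $f_z=\chi(\cdot/h)$, with $M_0=1$ and $M_1^2=e^{-\zeta}\min(1,h^d)$. This gives

$$e^{D(\kappa)}\ge ce^\zeta(1+\ell^\alpha)\quad\text{for every }\kappa>2.\tag{A.8}$$

This is the required bound when $\eta\ge1$.

For $\eta<1$, we superpose bumps at many scales. Consider $f=\sum_{j=1}^Jc_j\chi(\cdot/h_j)$ with $|c_j|\le a_j=\ell h_j^\beta$. Then $|f|\le C$. We claim that $[f]\le C\ell$.

Fix an increment $v$. The terms with $h_j\le|v|$ contribute at most $C\ell|v|^\beta$ to $|\Delta_v^mf|$, by summing their heights. The $m$th derivatives of the remaining terms are nonzero only on the disjoint annuli $h_j/2<|u|<h_j$. Their sum therefore has $m$th derivative at most $C\ell|v|^{\beta-m}$, and it also contributes at most $C\ell|v|^\beta$. This proves the claim.

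Any complex $g$ with $|g|\le1/2$ and $[g]\le\ell/2$ belongs to $\mathcal F$. Indeed, place masses $\frac14\pm\frac12\operatorname{Re}g(u)$ at $\pm1$ and masses $\frac14\pm\frac12\operatorname{Im}g(u)$ at $\pm i$. This kernel satisfies (3.1) and has barycenter $g$. It follows that $\|f\|_{\mathcal E}\le C$.

For arbitrary coefficients, the off-diagonal summation used in (A.5) gives

$$\|f\|_2^2\le Ce^{-\zeta}h_0^d\sum_j|c_j|^2b_j^{-2}.$$

Now take $c_j(z)=a_j^{1-z}b_j^z$. We may use $M_0=C$ and $M_1^2=Ce^{-\zeta}h_0^dJ$ in (A.7). Since $\kappa$ is bounded,

$$e^{D(\kappa)}\ge ce^\zeta h_0^{-d}J^{-1}\Big(\sum_{j=1}^Jv_j\Big)^\kappa.\tag{A.9}$$

If $\eta\le0$, then $v_j\ge r^{1-\theta}$. Letting $J\to\infty$ gives $D(\kappa)=\infty$.

If $0<\eta<1$, take $J=\lceil1/\eta\rceil$. Then $v_j\ge cr^{1-\theta}$ for $j\le J$, so (A.9) yields

$$e^{D(\kappa)}\ge ce^\zeta\ell^\alpha r^\eta\eta^{-1-\alpha}.$$

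When $\ell^\alpha\eta^{-1-\alpha}\le1$, the bound (A.8) already suffices. Otherwise $r\ge\eta^{(1+\alpha)/\alpha}$, and hence $r^\eta\ge c$. Together with (A.8), this proves $D\ge\overline D-C_0$ after enlarging $C_0$. □

*Proof of Corollary 3.8.* By Theorem 3.7, the inequality $\kappa\ge2+t_0D(\kappa)$ fails for $\kappa<\kappa_-$ and holds at $\kappa_+$. This proves the first assertion. If $\ell=Le^{1/t_0}\ge1$, then

$$t_0\overline D(\kappa_0+\eta)=\alpha+t_0\{\zeta+\alpha\log L+(1+\alpha)\log(1+1/\eta)+O(1)\}.$$

Thus (3.4) holds for both $\kappa_\pm-\kappa_0$. The function $\eta/t_0-(1+\alpha)\log(1+1/\eta)$ is increasing, so (3.4) also holds for the intermediate value $\eta_*$. □

*Proof of Theorem 3.9.* The class contains the smooth model with $\ell=L/\gamma$. The lower bound therefore follows from Theorem 3.6 and Corollary 3.8.

For the upper bound, use the family in (A.6) with $\kappa=\kappa_+$. Then $\gamma^{1-\theta}M\le1$. Take $J$ large enough that $Lh_J^\beta\le1/n$. The first and third conditions in (A.2) then hold.

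The function $u\mapsto P_ug(s)$ has seminorm at most $L\operatorname{osc}g$. Therefore

$$\|T_zg-\bar w_zTg\|_\infty\le L\Lambda(w_z)\operatorname{osc}g.$$

Combining this with (3.5) and $L=\gamma\ell$ gives

$$\operatorname{osc}(T_zg)\le\gamma\|w_z\|_*\operatorname{osc}g,\qquad\|(T_z-\bar w_z)g\|_\infty\le\|w_z\|_*\operatorname{osc}g.$$

Since $\operatorname{osc}y\le2$, the second condition in (A.2) follows. Apply Lemma A.1. □

### A.5 Product weights

*Proof of Proposition 3.10.* Let $\varepsilon^2$ be the worst-case mean-squared error. We may assume that $\varepsilon$ is smaller than any fixed constant depending on the model. Use the constant context and the behavior policy of Lemma A.2.

The process with all rewards equal to one shows that $c_0=\prod_j\mathbb Eq_j$ lies in $[1/2,2]$. Set $\bar q_j=q_j/\mathbb Eq_j$ for $j\le k$, and $\bar q_j=1$ for $j>k$. Then $\mathbb E\bar q_j^2\ge1$ for all $j$. With independent uniform sign rewards, the mean-squared error equals $\prod_j\mathbb Eq_j^2/(n-k+1)$. Hence

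$$\prod_{j\ge1}\mathbb E\bar q_j^2\le4n.\tag{A.10}$$

Let $a=\sqrt\varepsilon$, $h=(2C_\chi a/\ell)^{1/\beta}\le1$, and $f=a\chi(\cdot/h)\in\mathcal F$. Fix $1\le j\le(t_0/4)\log(1/\varepsilon)$. Use a ladder of length $j$ whose first step has response $f$ and whose later steps preserve the mark under every action. Start it in stationarity under the behavior policy. Then

$$\mathbb E\widetilde V-V=\tfrac12(1-\gamma)\gamma^j\{c_0\mathbb E(\bar q_jf)-a\}.$$

The bias is at most $\varepsilon$ in absolute value, and $\gamma^j\ge\varepsilon^{1/4}$. For small $\varepsilon$, this forces $\mathbb E(\bar q_jf)\ge a/4$. Since $\mathbb Ef^2\le a^2h^d$, Cauchy–Schwarz gives

$$\mathbb E\bar q_j^2\ge h^{-d}/16\ge\varepsilon^{-\alpha/4}.$$

Multiplying over these values of $j$ and using (A.10) yields $\log^2(1/\varepsilon)\le C\log n$. □

### A.6 Discounted values and stochastic targets

*Proof of Theorem 4.1.* The inequality $\kappa\ge t_0D(\kappa)$ is equivalent to $\gamma N(\theta)\le1$. Suppose it holds. Take the weights of Lemma 3.4 with $\varepsilon=1/n$, and put $M=N(\theta)+1/n$. Average the following statistic over the $n$ trajectories:

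$$\xi=(1-\gamma)\operatorname{Re}\sum_{k=0}^K\gamma^kY_k\,I_1^{\sqrt n}[\omega_0\cdots\omega_{k-1}].$$

By (A.3), $\mathbb E\{Y_k\omega_0(z)\cdots\omega_{k-1}(z)\}=\mathbb E\,T_z^ky(S_0)$. This has modulus at most $M^k$ on the left boundary. At $\theta$, it is within $2k/n$ of $\mathbb E\,T^ky(S_0)$.

For large $n$, we have $(\gamma M)^k\le e$ for all $k\le K$, and the omitted tail is at most $\gamma^K\le1/n$. Thus (2.1) and (2.2) bound the bias by $CKn^{-\theta/2}$. Minkowski's inequality gives $(\mathbb E\xi^2)^{1/2}\le CKn^{(1-\theta)/2}$. The mean-squared error is therefore at most $CK^2n^{-\theta}$.

Suppose instead that $\gamma N(\theta)>1$. Lemma 3.5 with $M=1/\gamma$ gives $F\in\mathcal F_k$ and $b>0$ with

$$\|F\|_2\le b,\qquad b^\theta\le\gamma^k|\pi^{\otimes k}F|<1.$$

Let $j$ be the least positive integer with $b^j\le n^{-1/2}$. Use the ladder for $F^{\otimes j}$ without resets, starting each trajectory at level zero. Only $Y_{kj}$ differs between the null and the alternative, so their divergence is at most $nb^{2j}\le1$. Their discounted values differ by at least

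$$\tfrac12(1-\gamma)b^{\theta j}\ge cn^{-\theta/2}.$$

Le Cam's bound gives risk at least $cn^{-\theta}$. Changing only the mean of $Y_0$ gives the lower bound $c/n$. The exponent follows as in Theorem 3.6. □

*Proof of Corollary 4.2.* Deterministic kernels show that $\mathcal E=L^\infty(\lambda)$ isometrically. Also $[L^\infty,L^2]_\theta=L^\kappa$ with equal norms (Bergh and Löfström, 1976, Theorem 5.1.1). By (F1) and $L^p$ duality, $N(2/\kappa)=\|d\pi/d\lambda\|_{L^q(\lambda)}$. The formula follows from $\kappa/q=1/(q-1)$. □

## References

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Mathematica*, 24:113–190, 1964.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *The Annals of Statistics*, 19(2):668–701, 1991.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *The Annals of Statistics*, 51(4), 2023. arXiv:2110.12343.

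N. Kallus and M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. In *International Conference on Artificial Intelligence and Statistics*, 2018.

R. Miao, Z. Qi, and X. Zhang. Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. arXiv:2209.10064, 2022.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *IEEE Symposium on Foundations of Computer Science*, 2013.

H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Curvature-adaptive doubly robust estimation for continuous treatments. Preprint.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

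C. Shi, M. Uehara, J. Huang, and N. Jiang. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. In *International Conference on Machine Learning*, 2022.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148:1042–1045, 1963.

J. D. Stafney. The spectrum of an operator on an interpolation space. *Transactions of the American Mathematical Society*, 144:333–349, 1969.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, 8(6):1348–1360, 1980.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
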